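# Parameter-Free Combined Relaxation Method for General Monotone Equilibrium Problems in Hilbert Spaces: Strong Convergence and Gap Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable monotone equilibrium problem in a real Hilbert space. The bifunction is defined on an open convex neighborhood of the feasible set, is convex and continuous in its second argument, and is upper hemicontinuous in its first. We construct a combined relaxation method that uses exact values, partial subgradients and projections, and needs no constant of the problem. Its iterates converge strongly to the solution nearest to the starting point, and their dual gap after $N$ evaluations is $O(N^{-1/2})$. For Fréchet differentiable bifunctions the gap is $o(N^{-1/2})$; in infinite dimension, no deterministic first-order method can guarantee any prescribed faster rate on this class. If the partial gradient is Hölder continuous near the limit point, the same method attains explicit faster rates, up to $o(1/N)$ in the locally Lipschitz case.

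**Key Words.** Monotone equilibrium problems, combined relaxation methods, strong convergence, parameter-free methods, dual gap functions.

## 1. Introduction

Let $H$ be a real Hilbert space, let $\Omega\subset H$ be nonempty, closed and convex, and let $f$ be a real bifunction with $f(x,x)=0$. The equilibrium problem (EP) asks for a point $\bar x\in\Omega$ with

$$f(\bar x,y)\ge 0,\qquad\forall y\in\Omega. \tag{1}$$

We write $\Omega^*$ for its solution set and $\pi_\Omega$ for the projection onto $\Omega$. Convex programs, saddle-point problems and variational inequalities are special cases (Ref. 1).

In Konnov's combined relaxation (CR) method (Ref. 2), an auxiliary procedure finds a point $x$ and an affine minorant of $f(x,\cdot)$. The main iteration then makes a projected step against the gradient of that minorant. Zeng and Yao (Ref. 3, Theorem 3.1) proved weak convergence of a relaxed Hilbert-space version with summable errors. Their assumptions (A1)–(A3) say that (1) is solvable and that, on an open convex set containing $\Omega$, the bifunction is differentiable, monotone, and convex in its second argument. They also require:

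- (A4) the strongly monotone auxiliary mappings are weak-to-strong sequentially continuous;
- (A5) the gradients of the functions $f(\cdot,y)$ are locally Lipschitz;
- (A6) the mapping $x\mapsto f'_y(x,x)$ is weak-to-strong sequentially continuous.

Assumption (A4) forces every weakly convergent sequence in $\Omega$ to converge strongly, so it excludes even an infinite-dimensional ball. No rate is given.

Strong convergence is known for other methods. Examples are Bruck's iterative regularization (Ref. 4), the method of Ref. 5 for variational inequalities, and the methods of Ref. 6 for nonmonotone EPs without joint weak continuity.

Rates are known under uniform regularity. Mirror-prox and its universal versions give a gap $O(N^{-(1+\nu)/2})$ when the operator is $\nu$-Hölder on the feasible set (Refs. 7–9). For Lipschitz operators, anchored methods combine an $O(1/N)$ residual with strong convergence (Ref. 10), and the method of Ref. 11 combines $o(1/N)$ with weak convergence. Local Lipschitz continuity is handled in Ref. 12 through compactness. For smooth saddle-point problems, Refs. 13–14 determine how the separate Lipschitz constants affect the complexity. Better bounds hold when an additive splitting of the problem is given (Refs. 15–16).

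Without uniform regularity, the two goals conflict in the standard analysis. Convergence of the iterates requires the accumulated discretization error to vanish, and this costs an unbounded factor in the rate. We know of no earlier method that has both strong convergence and an $O(N^{-1/2})$ gap on the whole class (A1)–(A3).

In this paper, we give one CR method with the following properties (Theorem 3.1).

1. Under (A1)–(A3) alone, with differentiability understood in the sense of Fréchet, it converges strongly to the nearest solution and its dual gap is $o(N^{-1/2})$. Theorem 3.2 shows that this rate is best possible for deterministic first-order methods in infinite dimension.
2. If differentiability is replaced by the continuity conditions in (B2) below, strong convergence persists and the gap is $O(N^{-1/2})$. The subgradients need not be bounded on bounded sets.
3. Suppose that, near the limit point only, $f'_y$ is $\kappa$-Hölder in $x$ and $\nu$-Hölder in $y$, where $0<\nu\le\kappa\le1$. Then the gap is $o(N^{-1/p})$, where

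$$p=\frac{2(1+\kappa+2\nu)}{(1+\kappa)(1+3\nu)}. \tag{2}$$

For $0<\nu<\kappa$, the exponent $1/p$ exceeds the exponent $(1+\nu)/2$ that mirror-prox gives for the operator $f'_y(x,x)$. For instance, $\kappa=1$ and $\nu=1/3$ give $3/4$ instead of $2/3$. Concavity of $f(\cdot,y)$ is never assumed.

The method differs from that of Ref. 3 and assumes exact evaluations. The rates concern the gap, not the distance to the solution. We do not prove lower bounds for the exponents in item 3.

## 2. Preliminary Considerations

We work under the following assumptions, which are implied by (A1)–(A3).

- **(B1)** $\Omega$ is nonempty, closed and convex, and lies in an open convex set $\Lambda\subset H$.
- **(B2)** $f:\Lambda\times\Lambda\to\mathbb R$ satisfies $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Each $f(x,\cdot)$ is convex and continuous on $\Lambda$. For $y\in\Omega$, the function $f(\cdot,y)$ is upper semicontinuous on every segment in $\Omega$.
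- **(B3)** $\Omega^*\neq\emptyset$.

Fix any selection $G(x,y)$ of the subdifferential of $f(x,\cdot)$ at $y$, and put $g(x)=G(x,x)$. Then

$$\langle g(x),x-u\rangle\ge -f(x,u)\ge f(u,x),\qquad x,u\in\Lambda. \tag{3}$$

An *oracle call* is either one evaluation of the pair $f(x,y)$, $G(x,y)$, or one projection onto $\Omega$.

**Proposition 2.1** (Minty lemma). $\Omega^*=\{y\in\Omega: f(u,y)\le0,\ \forall u\in\Omega\}$. In particular, $\Omega^*$ is closed and convex.

**Proof.** Monotonicity gives the inclusion $\subset$. Let $y$ belong to the set on the right, let $u\in\Omega$, and put $u_t=y+t(u-y)$ for $t\in(0,1)$. Then
$$0=f(u_t,u_t)\le tf(u_t,u)+(1-t)f(u_t,y)\le tf(u_t,u).$$
Dividing by $t$ and letting $t\downarrow0$ gives $f(y,u)\ge0$. □

Fix a starting point $y_0\in\Omega$, and set
$$x^*=\pi_{\Omega^*}(y_0),\qquad d=\|x^*-y_0\|,\qquad \Omega_r=\{u\in\Omega:\|u-x^*\|\le r\},\quad 0<r\le\infty.$$
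We measure accuracy by the dual gap
$$\Gamma(y)=\sup_{u\in\Omega}\frac{f(u,y)}{1+\|u-x^*\|},\qquad y\in\Omega.$$
It is nonnegative and vanishes exactly on $\Omega^*$. The usual gap $\sup_{u\in\Omega_R}f(u,y)$ is at most $(1+R)\Gamma(y)$ for every finite $R$.

The oscillation of $G$ at the solution is
$$\omega_*=\lim_{r\downarrow0}\ \sup\{\|G(x,y)-G(x',y')\|:\ x,y,x',y'\in\Omega_r\}.$$

**Proposition 2.2.**

(i) There are $r_0,B_0>0$ such that the closed ball of radius $2r_0$ about $x^*$ lies in $\Lambda$ and $\|g\|\le B_0$ on it.

(ii) $\omega_*<\infty$.

(iii) If $f$ is Fréchet differentiable at $(x^*,x^*)$, then $\omega_*=0$.

**Proof.** By (3) and the monotonicity of $f$, the mapping $g$ is monotone on $\Lambda$. A monotone operator on a Hilbert space is locally bounded at every interior point of its domain (Ref. 17). This gives (i).

By (3), $|f(x,y)|\le B_0\|x-y\|$ for $x,y$ in that ball. For $r\le r_0$, $x,y\in\Omega_r$ and $\|e\|=1$, we have
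$$r\langle G(x,y),e\rangle\le f(x,y+re)-f(x,y).$$
The right side is at most $5rB_0$, which proves (ii). In case (iii), it equals $r\langle f'_y(x^*,x^*),e\rangle+o(r)$, uniformly in $x,y,e$. Hence $G(x,y)\to f'_y(x^*,x^*)$ as $r\downarrow0$. □

**Definition 2.1.** Let $0\le\nu\le\kappa\le1$. We call $f$ *$(\kappa,\nu)$-regular on $\Omega_r$*, with constants $M,L>0$, if for all $x,x',y,y'\in\Omega_r$,

$$\|G(x,y)-G(x',y)\|\le M\|x-x'\|^\kappa,\qquad \|G(x,y)-G(x,y')\|\le L\|y-y'\|^\nu. \tag{4}$$

Here $t^0=1$. If $r<\infty$, then (4) implies $\|G\|\le B_r$ on $\Omega_r\times\Omega_r$ for some $B_r>0$, and we put $\lambda_r=r/(16B_r)$. We also put $\lambda_\infty=\infty$.

For every $\omega>\omega_*$, the bifunction is automatically $(0,0)$-regular on some $\Omega_r$, with $M=L=\omega$.

**Lemma 2.1.** If (4) holds, then for $x,y,z,w\in\Omega_r$,

$$f(x,w)\le f(x,z)+\langle G(x,z),w-z\rangle+L\|w-z\|^{1+\nu}, \tag{5}$$

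$$f(x,w)\ge f(y,w)-f(y,x)-M\|x-y\|^\kappa\|w-x\|. \tag{6}$$

**Proof.** Inequality (5) follows from $f(x,w)-f(x,z)\le\langle G(x,w),w-z\rangle$. For (6), put $x_t=x+t(w-x)$ and integrate the subgradients along this segment:
$$f(y,w)-f(y,x)-f(x,w)=\int_0^1\langle G(y,x_t)-G(x,x_t),w-x\rangle\,dt.\qquad\square$$

Finally, by separating the cases $\xi^2\ge\epsilon$ and $\xi^2<\epsilon$, we have

$$\xi^{1+\nu}\le\epsilon^{(\nu-1)/2}(\xi^2+\epsilon),\qquad \xi\ge0,\ \epsilon>0,\ \nu\in[0,1]. \tag{7}$$

## 3. Parameter-Free Combined Relaxation Method and Its Convergence

The method computes anchors that converge strongly to $x^*$, possibly very slowly. It then corrects each anchor to a point with a small gap, moving it by an amount that tends to zero. The correction uses three nested procedures. Procedure A builds an affine minorant, Procedure B makes CR steps, and Procedure C finds the unknown length of the correction.

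**Procedure A$(x,y,\lambda,h)$. Auxiliary Procedure.** Here $x,y\in\Omega$, $\lambda>0$, and $h$ is a positive integer. Put $v_0=w_0=y$ and
$$S_k=\lambda k^2/h^2,\qquad c_k=S_k-S_{k-1},\qquad \gamma_k=c_k/S_k.$$
For $k=1,\dots,h$, compute
$$z_k=(1-\gamma_k)w_{k-1}+\gamma_kv_{k-1},\qquad \ell_k(u)=f(x,z_k)+\langle G(x,z_k),u-z_k\rangle,$$
$$v_k=\pi_\Omega\Big[y-\frac{2}{1+S_k/\lambda}\sum_{l\le k}c_lG(x,z_l)\Big],\qquad w_k=(1-\gamma_k)w_{k-1}+\gamma_kv_k.$$
Return the point $w=w_h\in\Omega$ and the affine minorant $\ell=\lambda^{-1}\sum_kc_k\ell_k$ of $f(x,\cdot)$.

**Procedure B$(v,T,\delta,m)$. Combined Relaxation.** Here $v\in H$, $T,\delta>0$, and $m\in\{1,2,4,\dots\}$.

- Step 0. Set $y:=\pi_\Omega(v)$ and $h:=m$.
- Step 1. Set $\lambda:=Th/m$. Let $x$ be the point returned by A$(y,y,4\lambda,h)$. Let $(w,\ell)$ be returned by A$(x,y,\lambda,h)$. Put $y^+=\pi_\Omega(y-\lambda\nabla\ell)$.
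- Step 2. If

$$\ell(y^+)+\frac{\|y^+-y\|^2}{2\lambda}\ge\frac{\|x-y\|^2}{32\lambda}-3\delta, \tag{8}$$

accept the pair $(\lambda,x)$ and set $y:=y^+$. Otherwise, stop with failure if $h=1$, and set $h:=h/2$ if $h>1$.

- Step 3. If the accepted values of $\lambda$ sum to less than $T$, go to Step 1. Otherwise, stop with success and return $\hat v=y$ and $\hat x=T^{-1}\sum\lambda x$, summed over the accepted pairs.

**Procedure C$(a,\rho_0,s,n,m)$. Correction.** Here $a\in\Omega$, $\rho_0,s>0$, and $n\ge256$ is an integer. Set $Q_0=0$ and $b_0=1$. Execute Steps 1–3 for $k=0,\dots,n-1$.

- Step 1. Put
$$\tau_k=\rho_k/b_k,\qquad t_k=\sqrt n\,\tau_k,\qquad v_k=a-\tau_kQ_k.$$
Call B$(v_k,\ t_k/(sn),\ st_k/3,\ m)$. If it fails, put $\theta_k=\beta_k=0$, $q_k=0$, $\rho_{k+1}=\rho_k$, and go to Step 3.
- Step 2. From the output $\hat v_k,\hat x_k$, form
$$q_k=(v_k-\hat v_k)/\tau_k,\qquad \beta_k=\big(1-\langle Q_k,q_k\rangle-\|q_k\|^2/2\big)/b_k.$$
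If $\beta_k<-\|q_k\|/16$, put $\theta_k=0$ and $\rho_{k+1}=2\rho_k$. Otherwise, put $\theta_k=1/\max\{2,\beta_k\}$ and $\rho_{k+1}=\rho_k$.
- Step 3. Put
$$Q_{k+1}=Q_k+\theta_kq_k,\qquad b_{k+1}=\sqrt{(b_k+\theta_k\beta_k)^2+1}.$$

The procedure succeeds if $\Theta=\sum_k\theta_k\ge n/8$. It then returns $\bar y=\Theta^{-1}\sum_{\theta_k>0}\theta_k\hat x_k$.

**Algorithm 3.1. Parameter-Free CRM.**

- Step 0. Initialization. Choose $y_0\in\Omega$. Set $j:=1$ and $i:=1$.
- Step 1. Anchor. Put $\mu=i^{-1/4}$ and $z_0=y_0$. For $k=0,\dots,i-1$, compute
$$e_k=g(z_k)+\mu(z_k-y_0),\qquad \sigma_k=\frac{i^{-1/2}}{\max\{1,\|e_k\|\}},\qquad z_{k+1}=\pi_\Omega(z_k-\sigma_ke_k).$$
Put $a_i=\sum_k\sigma_kz_k/\sum_k\sigma_k$.
- Step 2. Main Iteration. Call C$(a_i,\ 1/i,\ 2^{-j},\ 256i,\ 2^{i-j})$. If it fails, set $i:=i+1$. If it succeeds, set $y_j:=\bar y$, then $j:=j+1$ and $i:=j$. Go to Step 1.

We call one execution of Steps 1–2 the *attempt* $(j,i)$. Let $N_j$ be the number of oracle calls made when $y_j$ is produced. The current iterate after $N$ calls is $y(N)=y_j$ for $N_j\le N<N_{j+1}$.

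**Remark 3.1.** Several ingredients are known.

- The anchor is an averaged form of iterative regularization (Ref. 4).
- Procedure A is an accelerated gradient method, analyzed as in Nesterov's work on Hölder gradients (Ref. 18).
- Procedure B uses the extragradient step for EPs (Ref. 19), with an acceptance test in the spirit of Refs. 7–9 and 20.
- In Procedure C, representing a point as a quotient $Q/b$ is the conic lifting of Refs. 21–22. Raising a certified lower estimate of the distance to the solution is the idea of Ref. 23.

The new element is the design and analysis of Procedure C. Restarting for each guess of the distance would multiply the cost by the number of guesses, and bisection as in Ref. 24 would still leave an unbounded factor. In Procedure C, a wrong guess wastes only one of the $n$ steps. Moreover, Procedure B needs to succeed only near $x^*$.

We first study the anchors and the three procedures. Assumptions (B1)–(B3) are in force throughout.

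**Lemma 3.1.** We have $\|a_i-x^*\|\le3d+1$ for all $i$, and $a_i\to x^*$ strongly.

**Proof.** Put $W=\sum_k\sigma_k$. For $u\in\Omega$,
$$\|z_{k+1}-u\|^2\le\|z_k-u\|^2-2\sigma_k\langle e_k,z_k-u\rangle+1/i,$$
and $2\langle z_k-y_0,z_k-u\rangle\ge\|z_k-y_0\|^2-\|u-y_0\|^2$. Hence, for $l\le i$,

$$\|z_l-u\|^2+\sum_{k<l}\sigma_k\big[2\langle g(z_k),z_k-u\rangle+\mu\|z_k-y_0\|^2\big]\le(1+\mu W)\|u-y_0\|^2+1. \tag{9}$$

For $u=x^*$, all terms on the left are nonnegative by (3). Using (3) and convexity, we obtain

$$\|a_i-y_0\|^2\le d^2+\frac{d^2+1}{\mu W},\qquad f(u,a_i)\le\frac{(1+\mu W)\|u-y_0\|^2+1}{2W}. \tag{10}$$

If $\mu W\le1$, then (9) gives $\|a_i-x^*\|^2\le2d^2+1$. Otherwise, (10) gives $\|a_i-y_0\|^2\le2d^2+1$. The first assertion follows.

Next, we bound $W$ from below. If $\|u-x^*\|\le r_0$, the monotonicity of $g$ gives $\langle g(z_k),u-z_k\rangle\le B_0\|u-z_k\|$. Taking the supremum over such $u$ yields
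$$r_0\|g(z_k)\|\le\langle g(z_k),z_k-x^*\rangle+B_0(\|z_k-x^*\|+r_0).$$
Thus, with $C$ independent of $i$ and $k$,
$$\max\{1,\|e_k\|\}\le C\big[1+\langle g(z_k),z_k-x^*\rangle+\|z_k-y_0\|^2\big].$$
Multiply by $\sigma_k$, sum over $k$, and use (9) with $u=x^*$. This gives $\sqrt i\le C'(W+i^{1/4})$. Hence $W\to\infty$ and $\mu W\to\infty$.

By (10), $\limsup\|a_i-y_0\|\le d$ and $\limsup f(u,a_i)\le0$ for each $u\in\Omega$. Since $f(u,\cdot)$ is weakly lower semicontinuous on $\Omega$, every weak cluster point of $\{a_i\}$ is a solution within distance $d$ of $y_0$. It therefore equals $x^*$. So $a_i\to x^*$ weakly and $\|a_i-y_0\|\to d$, which gives strong convergence. □

**Lemma 3.2.** Let (4) hold. Let $x\in\Omega_r$, $y\in\Omega_{r/2}$, $\lambda\le4\lambda_r$, $\delta>0$, and

$$16L\lambda^{(1+\nu)/2}\delta^{(\nu-1)/2}\le h^{(1+3\nu)/2}. \tag{11}$$

Then the output of A$(x,y,\lambda,h)$ satisfies $w\in\Omega_r$ and

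$$f(x,w)+\frac{\|w-y\|^2}{4\lambda}-\delta\le\ell(u)+\frac{\|u-y\|^2}{2\lambda},\qquad\forall u\in\Omega. \tag{12}$$

**Proof.** If $r<\infty$, induction shows that all $z_k,v_k,w_k$ lie within distance $2\lambda B_r\le r/2$ of $y$. So these points belong to $\Omega_r$ in all cases. Put $\epsilon=\lambda\delta/h$ and
$$\psi(u)=f(x,u)+\frac{\|u-y\|^2}{4\lambda},\qquad \Phi_k(u)=\sum_{l\le k}c_l\ell_l(u)+\Big(1+\frac{S_k}{\lambda}\Big)\frac{\|u-y\|^2}{4}.$$
The point $v_k$ minimizes $\Phi_k$ on $\Omega$. We claim that
$$\Phi_k(v_k)\ge S_k\psi(w_k)-k\epsilon.$$

This is clear for $k=0$. Assume it for $k-1$ and put $\xi=\|v_k-v_{k-1}\|$. The strong convexity of $\Phi_{k-1}$, the inequality $\ell_k\le f(x,\cdot)$, and convexity give
$$\begin{aligned}
\Phi_k(v_k)&\ge S_{k-1}\psi(w_{k-1})-(k-1)\epsilon+\frac{\xi^2}{4}+c_k\Big[\ell_k(v_k)+\frac{\|v_k-y\|^2}{4\lambda}\Big]\\
&\ge S_k\Big[\ell_k(w_k)+\frac{\|w_k-y\|^2}{4\lambda}\Big]+\frac{\xi^2}{4}-(k-1)\epsilon.
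\end{aligned}$$
We have $\|w_k-z_k\|=\gamma_k\xi$ and $\gamma_k\le2/k$. By (5), (7) and (11),
$$S_k[f(x,w_k)-\ell_k(w_k)]\le4\lambda Lh^{-1-\nu}\xi^{1+\nu}\le(\xi^2+\epsilon)/4.$$
This proves the claim. For $k=h$, division by $\lambda$ gives (12). □

**Lemma 3.3.** Procedure B$(v,T,\delta,m)$ makes at most $16m$ oracle calls. Put $\Delta=(\|v-x^*\|^2+6T\delta)^{1/2}$.

(i) If the procedure succeeds, then $\|\hat x-x^*\|\le5\Delta$ and

$$2Tf(u,\hat x)\le\|u-v\|^2-\|u-\hat v\|^2+6T\delta,\qquad\forall u\in\Omega. \tag{13}$$

(ii) Let (4) hold and let $\Delta\le r/2$. Define
$$\bar\lambda=\min\big\{\lambda_r,\ (64M)^{-2/(1+\kappa)}\delta^{(1-\kappa)/(1+\kappa)}\big\},\qquad \bar h=1+\big[(64L)^2\bar\lambda^{1+\nu}\delta^{\nu-1}\big]^{1/(1+3\nu)}.$$
Then the procedure succeeds whenever $m\ge\bar m(T,\delta):=(1+2T/\bar\lambda)\bar h$.

**Proof.** The values of $h$ are nonincreasing powers of two. So the accepted ones sum to at most $m$, with equality on success, and the rejected ones sum to less than $2m$. A trial uses at most $5h$ calls. The bound $16m$ follows.

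(i) The point $y^+$ minimizes $\ell+\|\cdot-y\|^2/(2\lambda)$ on $\Omega$, and $\ell(u)\le f(x,u)\le-f(u,x)$. By strong convexity, (8) implies
$$2\lambda f(u,x)+\|x-y\|^2/16\le\|u-y\|^2-\|u-y^+\|^2+6\lambda\delta,\qquad\forall u\in\Omega.$$
Summation, convexity of $f(u,\cdot)$, and $\|u-\pi_\Omega(v)\|\le\|u-v\|$ give (13).

Now take $u=x^*$, for which $f(x^*,x)\ge0$. Whether or not the procedure succeeds, every center $y$ satisfies $\|y-x^*\|\le\Delta$, and every accepted $x$ satisfies $\|x-y\|\le4\Delta$. Hence $\|\hat x-x^*\|\le5\Delta$.

(ii) By the preceding paragraph, all centers lie in $\Omega_{r/2}$. Consider a trial with $\lambda\le\bar\lambda$ and $h\ge\bar h$. Lemma 3.2 applies to both of its calls of Procedure A. Put $\xi=\|x-y\|$ and $\zeta=\|w-y\|$. Inequality (12) for the first call, with $u=w$, gives
$$f(y,w)-f(y,x)\ge\frac{\xi^2}{16\lambda}-\frac{\zeta^2}{8\lambda}-\delta.$$
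By (12) for the second call and by (6), the left side of (8) is at least
$$f(x,w)+\frac{\zeta^2}{4\lambda}-\delta\ \ge\ \frac{\xi^2}{16\lambda}+\frac{\zeta^2}{8\lambda}-2\delta-M\xi^\kappa(\xi+\zeta).$$
Apply (7) with exponent $\kappa$ and $\epsilon=\lambda\delta$. Since $\lambda\le\bar\lambda$,
$$M\xi^\kappa(\xi+\zeta)\le2M\max\{\xi,\zeta\}^{1+\kappa}\le\frac{\xi^2+\zeta^2+\lambda\delta}{32\lambda}.$$
So the trial is accepted.

Let $\lambda'$ be the largest of $T,T/2,T/4,\dots$ not exceeding $\bar\lambda$. Then
$$h'=m\lambda'/T\ge m\min\{1,\bar\lambda/(2T)\}\ge\bar h\ge1.$$
No trial with $h=h'$ is rejected, so the procedure cannot fail. □

The next lemma is the main step of the argument.

**Lemma 3.4.** Consider C$(a,\rho_0,s,n,m)$, and let $E=\max\{\rho_0,\|a-x^*\|\}$.

(i) If the procedure succeeds, then

$$\|\bar y-x^*\|\le8000E,\qquad f(u,\bar y)\le16s\,(33E+\|u-x^*\|),\quad\forall u\in\Omega. \tag{14}$$

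(ii) Suppose that $\log_2(32E/\rho_0)\le n/4$. Suppose also that B$(v,t/(sn),st/3,m)$ succeeds whenever $\rho_0/2\le t\le528E$ and the number $\Delta$ of Lemma 3.3 is at most $1600E$. Then Procedure C succeeds.

**Proof.** We first derive four estimates that hold for every run.

*Bound on $\rho_k$.* In the $k$th call of Procedure B, $T=\tau_k/(s\sqrt n)$ and $6T\delta=2\tau_k^2$. If this call succeeds, divide (13) by $2\tau_k$ and use $(v_k+\hat v_k)/2=a-\tau_kQ_k-\tau_kq_k/2$. We get

$$\frac{f(u,\hat x_k)}{s\sqrt n}\le\Big\langle q_k,\frac{v_k+\hat v_k}{2}-u\Big\rangle+\tau_k=\rho_k\beta_k-\langle q_k,u-a\rangle,\qquad\forall u\in\Omega. \tag{15}$$

For $u=x^*$, this gives $\rho_k\beta_k\ge-E\|q_k\|$. Hence $\rho_k$ can be doubled only if $\rho_k<16E$. It follows that $\rho_k\le32E$ for all $k$, and that there are at most $\log_2(32E/\rho_0)$ doublings.

*Bound on $Q_k$ and $b_k$.* Put $V_k=\|Q_k\|^2+b_k^2$, so that $V_k\ge V_0=1$. By the definition of $\beta_k$,
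$$V_{k+1}=V_k+1+2\theta_k-\theta_k\|q_k\|^2+\theta_k^2\|q_k\|^2+\theta_k^2\beta_k^2.$$
Moreover, $0\le\theta_k\le1/2$ and $-\theta_k\|q_k\|/16\le\theta_k\beta_k\le1$. Therefore
$$V_{k+1}\le V_k+3-\tfrac34\theta_k^2\|q_k\|^2.$$
Thus $V_k\le4n$ and $\sum_k\theta_k^2\|q_k\|^2\le4n$. In particular,

$$\|Q_k\|\le2\sqrt n,\qquad b_k\le2\sqrt n,\qquad t_k\ge\rho_0/2,\qquad\sum_k\theta_k\|q_k\|\le2n. \tag{16}$$

*Number of shortened steps.* Step 3 gives

$$b_{k+1}\ge b_k+\theta_k\beta_k+\frac1{2b_{k+1}}. \tag{17}$$

So $\sum_k\theta_k\beta_k\le b_n\le2\sqrt n$. An index with $\beta_k>2$ contributes $1$ to this sum. Any other index contributes at least $-\theta_k\|q_k\|/16$. By (16) and $n\ge256$,

$$\#\{k:\beta_k>2\}\le2\sqrt n+n/8\le n/4. \tag{18}$$

*Mean value of $t_k$.* Put $\tau_n=\rho_n/b_n$. Since $\theta_k=0$ whenever $\rho_k$ is doubled, (17) implies
$$\rho_{k+1}b_{k+1}\ge\rho_kb_k+\theta_k\rho_k\beta_k+\tau_{k+1}/2.$$
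Sum these inequalities, noting that $\rho_0b_0=\tau_0$. Together with (15) and (16), this gives, for all $u\in\Omega$,

$$\frac1{s\sqrt n}\sum_{\theta_k>0}\theta_kf(u,\hat x_k)+\frac12\sum_{k<n}\tau_k\le\rho_nb_n-\langle Q_n,u-a\rangle\le2\sqrt n\,(33E+\|u-x^*\|). \tag{19}$$

Let $\Delta_k$ be the number $\Delta$ for the $k$th call. Taking $u=x^*$ in (19), and using (16), we obtain

$$\sum_{k<n}t_k\le132nE,\qquad \Delta_k\le E+\tau_k\|Q_k\|+\sqrt2\,\tau_k\le E+3t_k. \tag{20}$$

(i) Let $\Theta\ge n/8$. The second inequality in (14) follows from (19) and convexity. By Lemma 3.3(i) and (20),
$$\|\bar y-x^*\|\le\frac4n\sum_{k<n}5\Delta_k\le20\cdot397E\le8000E.$$

(ii) By (20), at most $n/4$ indices have $t_k>528E$. At every other index, $\Delta_k\le1600E$, so Procedure B succeeds. At most $n/4$ indices are doublings, and at most $n/4$ have $\beta_k>2$ by (18). Hence at least $n/4$ indices have $\theta_k=1/2$, and $\Theta\ge n/8$. □

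We can now prove the main result.

**Theorem 3.1.** Let (B1)–(B3) hold. Then Algorithm 3.1 generates an infinite sequence $\{y_j\}\subset\Omega$ with the following properties.

(i) $y_j$ converges strongly to $x^*=\pi_{\Omega^*}(y_0)$.

(ii) There is an absolute constant $C_0$ such that
$$\limsup_{N\to\infty}\sqrt N\,\Gamma(y(N))\le C_0\,\omega_*<\infty.$$
In particular, $\Gamma(y(N))=o(N^{-1/2})$ if $f$ is Fréchet differentiable at $(x^*,x^*)$.

(iii) If $f$ is $(\kappa,\nu)$-regular on $\Omega_r$ for some $r>0$, where $0<\nu\le\kappa\le1$, then $\Gamma(y(N))=o(N^{-1/p})$, with $p$ given by (2).

(iv) If $f$ is $(\kappa,\nu)$-regular on all of $\Omega$, where $0\le\nu\le\kappa\le1$, then $\Gamma(y(N))\le KN^{-1/p}$ for all $N\ge N_1$, and $N_1\le K$. Here $K$ depends only on $\kappa,\nu,M,L,d$.

**Proof.** Put $E_i=\max\{1/i,\|a_i-x^*\|\}$. By Lemma 3.1, $E_i\le3d+1$ and $E_i\to0$.

Fix $r,\kappa,\nu,M,L$ for which (4) holds. Proposition 2.2 shows that such a choice always exists. Note that $1\le p\le2$, with $p<2$ if $\nu>0$. Choose $i_0$ so that, for $i\ge i_0$,
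$$1600E_i\le r/2,\qquad \log_2(32iE_i)\le64i.$$
By Lemmas 3.3(ii) and 3.4(ii), the attempt $(j,i)$ with $i\ge i_0$ succeeds if $2^{i-j}\ge\bar m(T,\delta)$ for all

$$T=\frac{2^jt}{256i},\qquad\delta=\frac{2^{-j}t}{3},\qquad\frac1{2i}\le t\le528E_i. \tag{21}$$

*Estimate of $\bar m$.* In the range (21), $\delta\le176(3d+1)$. Hence, with constants independent of $i,j,t$,
$$\bar\lambda^{-1}\le C\delta^{-(1-\kappa)/(1+\kappa)},\qquad\bar h\le C\delta^{-2(\kappa-\nu)/((1+\kappa)(1+3\nu))}.$$
The two exponents are nonpositive and add up to $1-p$. So $\bar m\le C(1+T)\delta^{1-p}$, and

$$i\,\bar m\le CE_i^{2-p}\,2^{pj}+Ci^2\,2^{(p-1)j}. \tag{22}$$

In the case $\kappa=\nu=0$ and $M=L=\omega>\omega_*$, we need the leading constant. Here $p=2$, $\bar h\le2$, and $\bar m\le2+4T/\lambda_r+2^{14}\omega^2T/\delta$. Hence

$$i\,\bar m\le192\,\omega^2\,2^{2j}+Ci^2\,2^j. \tag{23}$$

In both cases, there are $\eta,C>0$ such that the attempt $(j,i)$ succeeds whenever

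$$i\ge i_0,\qquad i\,2^{i-j}\ge\eta\,2^{pj}+Ci^2\,2^{(p-1)j}. \tag{24}$$

By (23), we may take $p=2$ and $\eta=192\omega^2$ for any $\omega>\omega_*$. Under the hypothesis of (iii), (22) allows any $\eta>0$ after increasing $i_0$.

*Convergence.* For fixed $j$, (24) holds for all large $i$. So every $y_j$ is produced after finitely many calls. By (14),
$$\|y_j-x^*\|\le8000\sup_{i\ge j}E_i\to0.$$
This proves (i). Also by (14),

$$\Gamma(y_j)\le16\cdot2^{-j}\max\Big\{1,\ 33\sup_{i\ge j}E_i\Big\}. \tag{25}$$

*Number of calls.* The attempt $(j,i)$ makes at most $2^{13}i\,2^{i-j}$ calls. So the attempts $(j,j),\dots,(j,i)$ together make at most $2^{14}i\,2^{i-j}$.

Let $I$ be the least $i\ge j$ with $i\,2^{i-j}\ge2\eta2^{pj}$. For large $j$, we have $j<I\le3j$, and therefore (24) holds at $i=I$. Minimality gives $I\,2^{I-j}\le8\eta2^{pj}$. Thus

$$N_j-N_{j-1}\le2^{17}\eta\,2^{pj}\quad\text{for large }j,\qquad\limsup_{j\to\infty}2^{-pj}N_j\le2^{18}\eta. \tag{26}$$

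For $N_j\le N<N_{j+1}$ and large $j$, (25) gives $\Gamma(y(N))\le32\cdot2^{-(j+1)}$. Consequently,
$$\limsup_{N\to\infty}N^{1/p}\,\Gamma(y(N))\le32\,(2^{18}\eta)^{1/p}.$$
Letting $\omega\downarrow\omega_*$ and using Proposition 2.2 proves (ii). Letting $\eta\downarrow0$ proves (iii).

In case (iv), take $r=\infty$. Since $E_i\le3d+1$, the numbers $i_0,\eta,C$ in (24) can be chosen to depend only on $\kappa,\nu,M,L,d$. The same is then true of the threshold for $j$ in (26), and of a bound on the calls made before that threshold. So $N_j\le K'2^{pj}$ for all $j$, with $K'$ depending only on these data. Together with (25), this proves (iv). □

Finally, we show that the rate $o(N^{-1/2})$ cannot be improved under (A1)–(A3), even if (A6) is added. The proof runs infinitely many copies of the resisting oracle of Nemirovski and Yudin (Ref. 25) at once.

A *deterministic first-order method* chooses each query $(x,y)$ from the previous answers and receives $f(x,y)$ and both partial gradients. After $N$ queries, it names a point $y(N)$.

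**Theorem 3.2.** Let $\Omega=\Lambda=H$ be infinite-dimensional, let $y_0=0$, and let $0<\eta_N\to0$. For every deterministic first-order method, there is a bifunction satisfying (A1)–(A3) and (A6), with $d\le1$, such that
$$\Gamma(y(N))\ge\eta_NN^{-1/2}\qquad\text{for infinitely many }N.$$

**Proof.** For an integer $D\ge1$, put $\epsilon=D^{-3/2}/2$ and $c_l=D^{-1/2}-l\epsilon$ for $l=1,\dots,D$. On $\mathbb R^D$, define
$$P(z)=\max\big\{0,\ \max_l(c_l-z_l)\big\},\qquad\varphi_D(x)=\min_z\Big\{P(z)+\frac{\|z-x\|^2}{2\epsilon}\Big\}.$$
The Moreau envelope $\varphi_D$ is convex, nonnegative, continuously differentiable and 1-Lipschitz. It vanishes at $c=(c_l)$, and $\|c\|\le1$. Since $\varphi_D\ge P-\epsilon/2$,

$$x_D=0\quad\Longrightarrow\quad\varphi_D(x)\ge\frac1{4\sqrt D}. \tag{27}$$

Put $q=-\nabla\varphi_D(x)$. The minimizing point is $z=x+\epsilon q$, and $-q\in\partial P(z)$. So $q\ge0$ and $\sum_lq_l\le1$, and $q_l>0$ only if $c_l-z_l=P(z)$.

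Suppose that $x_l=0$ for all $l\ge k$. If $q_l>0$ for some $l>k$, then $c_l-\epsilon q_l\ge c_k-\epsilon q_k$. This forces $q_k>1$, which is impossible. Hence

$$x_l=0\ \ (l\ge k)\quad\Longrightarrow\quad\partial_l\varphi_D(x)=0\ \ (l>k). \tag{28}$$

Choose $n_1<n_2<\cdots$ with $\eta_{n_j}\le4^{-j-2}$, and put $D_j=n_j+1$. Fix mutually orthogonal infinite-dimensional closed subspaces $H_j\subset H$. For linear isometries $U_j:\mathbb R^{D_j}\to H_j$, to be chosen below, define
$$\varphi(x)=\sum_{j\ge1}4^{-j}\varphi_{D_j}(2^jU_j^*x),\qquad f(x,y)=\varphi(y)-\varphi(x).$$
The series of gradients converges uniformly, and each term depends continuously on finitely many coordinates. So $\varphi$ is convex and Fréchet differentiable, and its gradient is weak-to-strong sequentially continuous. It attains its minimum value $0$ at $\sum_j2^{-j}U_jc^{(j)}$, where $c^{(j)}$ is the vector $c$ for $D=D_j$. This point has norm at most $1$. Thus $f$ has all the stated properties.

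We choose the columns of the $U_j$ while the method runs. When the $k$th query is made, choose the $k$th column of every $U_j$ with $D_j\ge k$. Take it to be a unit vector of $H_j$ orthogonal to the earlier columns, to all points in the first $k$ queries, and to $y(1),\dots,y(k-1)$. By (28), the answer to the $k$th query depends only on the columns already chosen. So the construction is consistent.

The last column of $U_j$ is orthogonal to $y(n_j)$. By (27),
$$\Gamma(y(n_j))\ge f(x^*,y(n_j))=\varphi(y(n_j))\ge\frac{4^{-j-1}}{\sqrt{n_j+1}}\ge\eta_{n_j}n_j^{-1/2}.\qquad\square$$
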